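# THE RANK TWO ADJOINT BROYDEN METHOD WITHOUT SYMMETRY: COUNTEREXAMPLES AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cao's rank two adjoint Broyden method converges Q-superlinearly on smooth equations with a symmetric positive definite Jacobian, provided that each step solves the Newton equation to a fixed relative accuracy $\varepsilon<1$. We study what remains of this result without symmetry. Let the Jacobian be Lipschitz at the root and be scaled there to $I+K$, where $K^T=-K$ and $\|K\|=\tan\phi$. If $\phi<\pi/4$ and $\varepsilon<\cos\phi$, every convergent run with unit steps is R-superlinear. The constant $\cos\phi$ is sharp: for $n\ge3$, every $K\ne0$ and every $\varepsilon\in(\cos\phi,1)$, we construct a strongly monotone $C^2$ system on which convergence is only linear. For $n\ge3$ and $K\neq0$, no fixed $\varepsilon>0$ guarantees Q-superlinear convergence. In the same setting, without the accuracy assumption, the line search can fail arbitrarily near the root, even if the initial matrix is the exact Jacobian.

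## 1. Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$

where $F$ is continuously differentiable and its Jacobian has a positive definite symmetric part. A quasi-Newton method with unit steps solves $B_ks_k=-F(x_k)$ and sets $x_{k+1}=x_k+s_k$. For symmetric Jacobians, Cao [4] proposed the adjoint BFGS update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{F'(x_{k+1})s_ks_k^TF'(x_{k+1})}{s_k^TF'(x_{k+1})s_k}.\tag{2}$$

Besides symmetry, positive definiteness and Hölder continuity of $F'$, the analysis in [4] assumes that

$$\|(F'(x_k)-B_k)s_k\|\le\varepsilon\|F(x_k)\|\tag{3}$$

for a fixed $\varepsilon<1$. It concludes that $B_k$ and $B_k^{-1}$ are bounded and that convergence is Q-superlinear. Inequality (3) is the inexact Newton condition of [6], which by itself gives only a linear rate.

Formula (2) does not require symmetry. Automatic differentiation supplies both products in its last term, and for any Jacobian it satisfies the direct and adjoint tangent conditions

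$$B_{k+1}s_k=F'(x_{k+1})s_k,\qquad s_k^TB_{k+1}=s_k^TF'(x_{k+1}).\tag{4}$$

Moreover, the rank one adjoint Broyden updates that motivated (2) are locally Q-superlinear without symmetry [13]; see [7] for an R-order estimate. It is therefore natural to ask whether symmetry can be dropped from [4].

Later work on BFGS with exact derivative products [9, 12] obtains fast rates by choosing other update directions, and it treats symmetric matrices. The methods for minimax problems and monotone equations in [1, 8] use other updates. The recent counterexamples in [10, 14] limit the order of the classical BFGS method within the superlinear regime. We know of no earlier analysis of (2) for nonsymmetric Jacobians.

Let $S$ be the symmetric part of $F'(x^*)$ at a root $x^*$. The iteration is invariant under the replacement of $F(x)$ by $S^{-1/2}F(S^{-1/2}x)$ and of $B_k$ by $S^{-1/2}B_kS^{-1/2}$. We make this change once and take all norms, including those in (3), in the new coordinates. Thus

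$$J:=F'(x^*)=I+K,\qquad K^T=-K,\qquad \kappa:=\|K\|=\tan\phi,\quad 0\le\phi<\pi/2 .$$

Our results are as follows.

(a) If $F'$ is Lipschitz at $x^*$, $\phi<\pi/4$, and (3) holds with $\varepsilon<\cos\phi$, then every convergent run with unit steps is R-superlinear (Theorem 4.1).

(b) If $n\ge3$ and $\phi>0$, then for every $\varepsilon\in(\cos\phi,1)$ there is a $C^2$ system with a run that satisfies (3) and converges only linearly (Theorem 5.4).

(c) If $n\ge3$ and $\phi>0$, then for every $\varepsilon\in(0,1)$ there is a $C^\infty$ system with a run that satisfies (3), has unbounded matrices and is not Q-superlinear. Without (3), the line search of [4] can fail for open sets of starting points arbitrarily near the root (Theorem 5.3).

Hence $\cos\phi$ is the exact threshold for $n\ge3$ and $0<\phi<\pi/4$, and it does not depend on $n$. At $\phi=0$ it gives the range $\varepsilon<1$ of [4]. All the examples are strongly monotone and start from $B_0=F'(x_0)$.

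The threshold comes from two competing rates. Without symmetry, the error in $B_k^{-1}$ can grow by the factor $\sec\phi$ at each step. The relative size of the nonlinear terms that this error amplifies may decay only like $\varepsilon^k$.

We borrow two general ideas. One is the use of a logarithmic determinant to count good steps, due to Byrd and Nocedal [3], although our potential differs from theirs. The other is to prescribe a trajectory and fit the function afterwards, as in [5, 11].

Section 2 develops the algebra of the update. Section 3 states the method and derives estimates along a run. Section 4 proves (a), Section 5 proves (b) and (c), and Section 6 lists the cases left open.

## 2. The two-sided rank two update

We take $n\ge2$ and use Euclidean and spectral norms. The norm of a vector polynomial is the largest norm of a coefficient. For a unit vector $e$, define the projections

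$$\Pi(e)=I-ee^T,\qquad P(e)=ee^TJ,\qquad Q(e)=I-P(e).$$

**Lemma 2.1.** *Let $A,B$ be nonsingular, with $s^TAs\ne0$ and $s^TBs\neq0$. Let $B_+$ be given by (2) with Jacobian $A$, and put $P=ss^TA/s^TAs$ and $Q=I-P$. Then $B_+$ is nonsingular and*

$$I-B_+^{-1}A=Q(I-B^{-1}A)Q.$$

*Proof.* We have $B_+P=AP$, $B_+Q=B-Bss^TB/s^TBs$ and $s^TAQ=0$. Therefore $B_+(P+QB^{-1}AQ)=AP+AQ=A$. $\square$

Since $Q$ is oblique, this error can grow. To measure it we use the singular values $\sigma_i$ and define, for $0<\eta\le1$,

$$\mathcal V_\eta(X)=\det(I+\eta^{-2}X^TX)^{1/2},\qquad m(X)=\prod_i\max\{1,\sigma_i(X)\}.$$

By the Cauchy–Binet formula, $\mathcal V_\eta(X)^2=\sum_{j=0}^n\eta^{-2j}\|\wedge^jX\|_F^2$. So every minor of $X$ is bounded by $\mathcal V_1(X)\le\mathcal V_\eta(X)$. The inequalities $\|\wedge^jT\|\le m(T)$ and $\sigma_i(X+E)\le\sigma_i(X)+\|E\|$ give

$$\mathcal V_\eta(AXT)\le m(A)m(T)\mathcal V_\eta(X),\qquad \mathcal V_\eta(X+E)\le(1+\|E\|/\eta)^n\mathcal V_\eta(X).\tag{5}$$

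The next two lemmas will show that, at suitable steps, the two projections in Lemma 2.1 together cost only one factor $\sec\phi$.

**Lemma 2.2.** *If $\kappa<1$, then for all unit vectors $e,e'$,*

$$|e^TJe'|\;m\big(\Pi(e)Q(e')\big)\le\sec\phi .$$

*Proof.* Write $e=ce'+\sigma t$, where $t\perp e'$ is a unit vector and $c^2+\sigma^2=1$. Put $y=e'^TKt$, $\ell=e^TJe'=c-\sigma y$, $\mu=c+\sigma y$ and $t'=ct-\sigma e'$.

The matrix $T=\Pi(e)Q(e')$ annihilates $e'$ and sends $t$ to $\mu t'$. It sends any $x\perp e',t$ to $x+\sigma(e'^TKx)t'$. Apart from zeros and ones, its singular values are therefore those of

$$\begin{pmatrix}\mu&h\\0&1\end{pmatrix},\qquad h^2\le\sigma^2(\kappa^2-y^2).$$

So $m(T)^2$ is the larger root of $(X-1)(X-\mu^2)=h^2X$, and the smaller root is at most $1$.

Since $|\ell|\le\sec\phi$ and $|\ell\mu|\le1$, the claim holds when $h\ell=0$. Otherwise $X=\sec^2\phi/\ell^2$ exceeds $1$, and $X\ge m(T)^2$ follows once we show that

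$$1-\ell^2\mu^2\ge\frac{h^2\ell^2}{\sec^2\phi-\ell^2}.\tag{6}$$

Put $\alpha=1+y^2$, $\beta=1-y^2$ and $\ell'=\sigma+cy$. Then $\sec^2\phi-\ell^2=\kappa^2-y^2+\ell'^2$, so the right side of (6) is at most $\sigma^2\ell^2\beta/(\beta+\ell'^2)$. The left side equals $\sigma^2\alpha(\beta+\alpha c^2)$, which is at least $\sigma^2(\alpha^2c^2+\beta)$. Finally, $\ell=\alpha c-y\ell'$, and the Cauchy–Schwarz inequality gives

$$(\alpha^2c^2+\beta)(\beta+\ell'^2)\ge\beta(\alpha|c|+|\ell'|)^2\ge\beta\ell^2 .$$

This proves (6). $\square$

**Lemma 2.3.** *Let $e,e'$ be unit vectors, and let $Q=I-e(e+w)^T$ with $w\perp e$ and $\|w\|\le1$. Suppose that $e^TZ=0$ and $\Pi(e)e'=Zb+d$, where $\eta\|b\|+\|d\|\le\delta$. Then*

$$\mathcal V_\eta(\Pi(e')QZ)\le\big(|(e+w)^Te'|+3\sqrt\delta\big)\mathcal V_\eta(Z).$$

*Proof.* Put $c=e^Te'$, $v=\Pi(e)e'$, $p=v-cw$ and $\Theta=Z(\eta^2I+Z^TZ)^{-1}Z^T$. For $x\perp e$,

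$$\|\Pi(e')Qx\|^2=\|x\|^2+(w^Tx)^2-(p^Tx)^2 .$$

Consequently

$$\begin{aligned}\frac{\mathcal V_\eta(\Pi(e')QZ)^2}{\mathcal V_\eta(Z)^2}&=\det\big(I+\Theta(ww^T-pp^T)\big)\\&=(1+w^T\Theta w)(1-p^T\Theta p)+(w^T\Theta p)^2\\&=(c+w^T\Theta v)^2+(1+w^T\Theta w)\,v^T(I-\Theta)v .\end{aligned}$$

We have $0\preceq\Theta\preceq I$ and $\|(I-\Theta)Z\|\le\eta$. Hence $\|(I-\Theta)v\|\le\min\{1,\delta\}$. The result follows because $c+w^Tv=(e+w)^Te'$. $\square$

We next attach to a matrix $R$ and a vector $z$ the vector polynomial

$$g[R,z](t)=\operatorname{adj}(tI-R)(R-I)z=(t-1)\operatorname{adj}(tI-R)z-\det(tI-R)z.\tag{7}$$

Its degree is at most $n-1$, and its coefficient of $t^{n-1}$ is $(R-I)z$.

**Lemma 2.4.** *Let $s=(R-I)z$, and let $\pi$ be a linear functional with $\pi(s)=1$. Put $Px=\pi(x)s$, $Q=I-P$ and $\Delta=-\pi(z)$. Then*

$$g[QRQ,z+s]=\big((\Delta-1)P+t\Delta Q\big)g[R,z].$$

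*Proof.* Write $g=g[R,z]$. In a basis made of $s$ and a basis of $\ker\pi$, the cofactor formula gives $\det(tI-QRQ)=t\pi(g)$. Since $Qz=z+\Delta s$ and $Rz=z+s$,

$$\tilde s:=(QRQ-I)(z+s)=\Delta QRs+(\Delta-1)s.$$

Also $(tI-R)g$ is a multiple of $s$, so $Q(tI-R)Qg=\pi(g)QRs$. It follows that

$$(tI-QRQ)\big((\Delta-1)P+t\Delta Q\big)g=t\pi(g)\tilde s=\det(tI-QRQ)\,\tilde s,$$

which is the assertion. $\square$

For a sequence of unit vectors $e_k$, put

$$\ell_k=e_k^TJe_{k+1},\qquad \tau_k=\ell_k\,e_{k+1}^TJe_k=(e_k^Te_{k+1})^2-(e_k^TKe_{k+1})^2.\tag{8}$$

**Lemma 2.5.** *Let $\kappa<1$ and $0<q<1$. There is a constant $C_0=C_0(n,q)$ with the following property. Let $L\ge2$, and let $N\ge C_0\log L$ be an integer. Suppose that the unit vectors $e_0,\dots,e_{N+n}$ satisfy $|\ell_k|\ge1/L$ and $|\tau_{k-1}\tau_k|\le q$, and let $1/L\le\delta_k\le L$. If vector polynomials $\gamma_0,\dots,\gamma_{N+n}$ of degree at most $n-1$ satisfy*

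$$\gamma_{k+1}=\big(\ell_kP(e_k)+t\delta_kQ(e_k)\big)\gamma_k,\qquad0\le k<N+n,\tag{9}$$

*then $\gamma_0=0$.*

*Proof.* Let $\gamma_k^j$ be the coefficient of $t^j$, so that $\gamma_k^{-1}=\gamma_k^n=0$. Put $a_k^j=e_k^TJ\gamma_k^j$. The norms of $J$ and $Q(e_k)$ are at most $\sqrt2$, so (9) gives

$$|a_{k+1}^j|\le|\tau_k||a_k^j|+2L\|\gamma_k^{j-1}\|,\qquad\|\gamma_{k+1}^j\|\le2|a_k^j|+2L\|\gamma_k^{j-1}\|.$$

A product of $i$ consecutive numbers $|\tau_k|$ is at most $q^{(i-1)/2}$. Induction on $j$ therefore yields, with $C=C(n,q)$,

$$\|\gamma_k^j\|\le\big(CL(k+1)\big)^{j+1}q^{k/2}\|\gamma_0\|.\tag{10}$$

For an estimate in the other direction, put $M_j=\max_{k\le N+j}\|\gamma_k^j\|$. Then $M_n=0$. For $j<n$, applying $Q(e_k)$ to (9) gives

$$\|Q(e_k)\gamma_k^j\|\le\sqrt2LM_{j+1},\qquad k\le N+j .$$

Applying $e_k^TJ$ gives

$$\ell_ka_k^j=e_k^TJ\gamma_{k+1}^j=\ell_ka_{k+1}^j+e_k^TJQ(e_{k+1})\gamma_{k+1}^j .$$

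Thus $|a_k^j-a_{k+1}^j|\le2L^2M_{j+1}$ for $k<N+j$, and

$$M_j\le2\|\gamma_{N+j}^j\|+4L^2(N+n)M_{j+1}.$$

Downward induction on $j$ and (10) now give $\|\gamma_0\|\le(CLN)^{3n}q^{N/2}\|\gamma_0\|$, with a larger $C$. The factor on the right is less than $1$ when $C_0$ is large. $\square$

## 3. The method and basic estimates

**Algorithm 3 (unit steps)**

Step 0. Choose $x_0$ and a nonsingular matrix $B_0$. Set $k=0$.

Step 1. Solve $B_ks_k=-F(x_k)$ and put $x_{k+1}=x_k+s_k$.

Step 2. Compute $B_{k+1}$ from (2), increase $k$ by one, and return to Step 1.

A *run* is an infinite sequence generated in this way, with nonsingular matrices and nonzero denominators in (2). We write

$$F_k=F(x_k),\quad J_k=F'(x_k),\quad f_k=\|F_k\|,\quad r_k=f_{k+1}/f_k,\quad e_k=s_k/\|s_k\|.$$

*Remark a.* The line search in [4] first tries the unit step and accepts it if $r_k\le\rho$, where $\rho\in(0,1)$ is a parameter. Otherwise it backtracks until $\|F\|$ decreases sufficiently. When $s_k^TJ_{k+1}s_k>0$ and $r_k\le\rho$ throughout, the algorithm of [4], started from the same data, coincides with Algorithm 3.

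**Assumption A.** $F$ is $C^1$ near its root $x^*$, $F'(x^*)=J$, and $\|F'(x)-J\|=O(\|x-x^*\|)$.

**Assumption B.** Inequality (3) holds, that is, $\|F_k+J_ks_k\|\le\varepsilon f_k$ for all $k$.

For the rest of this section, let $\phi<\pi/4$ and $\varepsilon<\cos\phi$, and fix a run with $x_k\to x^*$ for which both assumptions hold. We discard finitely many initial indices when needed. The constants $c,C>0$ and those in $O(\cdot)$ depend on neither $k$ nor $\eta$. Put

$$z_k=J_k^{-1}F_k,\quad R_k=I-B_k^{-1}J_k,\quad \pi_k(x)=\frac{s_k^TJ_{k+1}x}{s_k^TJ_{k+1}s_k},\quad\Delta_k=-\pi_k(z_k).$$

Let $P_kx=\pi_k(x)s_k$, $Q_k=I-P_k$ and $G_k=J_k^{-1}J_{k+1}$.

The assumptions show that $\|s_k\|$, $\|z_k\|$ and $\|x_k-x^*\|$ lie between $cf_k$ and $Cf_k$. They also give $F_{k+1}=F_k+J_ks_k+O(f_k^2)$. We may therefore assume that $r_k\le\bar\varepsilon$ for a fixed $\bar\varepsilon<\cos\phi$. Furthermore, $G_k=I+O(f_k)$ and $Q_k=Q(e_k)+O(f_k)$. Using Lemma 2.1, we obtain

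$$s_k=(R_k-I)z_k,\qquad z_{k+1}=R_kz_k+O(f_k^2),\qquad R_{k+1}=Q_k(R_k+G_k^{-1}-I)G_kQ_k.\tag{11}$$

**Lemma 3.1.** *We have $c\le\Delta_k\le C$. There are also $q\in(0,1)$ and $c_1>0$ such that $|\tau_{k-1}\tau_k|\le q$ whenever $f_k\le c_1r_k$.*

*Proof.* The angle between $J_ks_k$ and $-F_k$ is at most $\arcsin\varepsilon<\pi/2-\phi$. The angle between $s_k$ and $J_ks_k$ is at most $\phi+o(1)$. Hence $-e_k^TF_k\ge cf_k$, which gives the bounds on $\Delta_k$.

By (4), $e_{k-1}^T(F_k+J_ks_k)=e_{k-1}^T(J_k-B_k)s_k=0$. Thus

$$|e_{k-1}^TF_{k+1}|\le C(f_k/r_k)f_{k+1},\qquad |e_{k+1}^TF_{k+1}|\ge cf_{k+1}.$$

If $f_k/r_k$ is small, the angle between the lines through $e_{k-1}$ and $e_{k+1}$ is therefore bounded away from zero. The same holds for the angle between the line through $e_k$ and at least one of them. By (8), $-\kappa^2\le\tau_i\le(e_i^Te_{i+1})^2$, and the claim follows. $\square$

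Put $\Pi_k=\Pi(e_k)$, $Z_k=\Pi_kR_k$ and $m_k=m(\Pi_kQ(e_{k+1}))\in[1,C]$.

**Lemma 3.2.** *We have $\mathcal V_1(R_{k+1})\le C\mathcal V_1(Z_k)$. For each $\eta\in(0,1)$ and all sufficiently large $k$,*

$$\mathcal V_\eta(Z_{k+1})\le m_{k-1}\lambda_k\mathcal V_\eta(Z_k),\qquad\lambda_k=\begin{cases}|\ell_k|+C\eta^{1/4},&r_k\ge\sqrt\eta,\\ C,&r_k<\sqrt\eta.\end{cases}\tag{12}$$

*Proof.* Since $Q_k\Pi_k=Q_k$, (11) gives $R_{k+1}=Q_kZ_kG_kQ_k+O(f_k)$. The first claim follows from (5). Since $R_ke_{k-1}=0$, we also have

$$Z_{k+1}=(\Pi_{k+1}Q_kZ_k)(\Pi_{k-1}G_kQ_k)+O(f_k).$$

For fixed $\eta$, (5) now gives

$$\mathcal V_\eta(Z_{k+1})\le(1+o(1))\,m_{k-1}\mathcal V_\eta(\Pi_{k+1}Q_kZ_k).$$

This settles the case $r_k<\sqrt\eta$. In the other case, (11) and $\Pi_kQ_k=\Pi_k$ yield

$$\Pi_ks_{k+1}=Z_k(G_kQ_kz_{k+1}-z_k)+O(f_k^2).$$

After division by $\|s_{k+1}\|$, Lemma 2.3 applies with $\delta=C(\eta+f_k)/r_k$. For large $k$ this is $O(\sqrt\eta)$. The number $(e+w)^Te'$ of that lemma is $\ell_k+o(1)$, and (12) follows. $\square$

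**Lemma 3.3.** *The polynomials $g_k=g[R_k,z_k]$ satisfy*

$$g_{k+1}=\big(\pi_k(s_{k+1})P_k+t\Delta_kQ_k\big)g_k+O\big(f_k^2\mathcal V_1(R_k)\big).$$

*Proof.* Apply the Laplace and Cauchy–Binet expansions to the last identity in (11). They show that corresponding minors of $R_{k+1}$ and $Q_kR_kQ_k$ differ by $O(f_k\mathcal V_1(R_k))$. By the second expression in (7), $g[R,z]$ is bilinear in $z$ and the minors of $R$, the empty minor included. Hence $g_k=O(f_k\mathcal V_1(R_k))$ and

$$g_{k+1}=g[Q_kR_kQ_k,z_k+s_k]+O\big(f_k^2\mathcal V_1(R_k)\big).$$

Now use Lemma 2.4 and $\pi_k(s_{k+1})=-\pi_k(z_{k+1})=\Delta_k-1+O(f_k)$. $\square$

## 4. Superlinear convergence below the threshold

**Theorem 4.1.** *Let Assumption A hold with $\phi<\pi/4$. If a run converges to $x^*$ and satisfies Assumption B with $\varepsilon<\cos\phi$, then*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0 .$$

*Proof.* Suppose otherwise. Then there are $A>0$ and an infinite set $\mathcal P$ of positive integers such that

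$$\sum_{k<p}\log(1/r_k)\le Ap,\qquad p\in\mathcal P.\tag{13}$$

All terms of this sum are positive. Put

$$\xi_k=\max\{\log(1/r_k),\ \log(1/|\ell_k|)\}\in(0,\infty].$$

We derive incompatible bounds on the truncated averages of $\xi_k$.

*Step 1: the error term in Lemma 3.3 is negligible.* By (13), at most $2Ap/\log(1/\eta)$ indices $k<p$ have $r_k<\sqrt\eta$. Multiply the inequalities (12), and pair $\lambda_k$ with $m_k$. Lemma 2.2 gives $m_k|\ell_k|\le\sec\phi$. So for $k\le p$,

$$\log\mathcal V_1(R_k)\le k\log(\sec\phi+C\eta^{1/4})+\frac{CAp}{\log(1/\eta)}+C_\eta,$$

where $C_\eta$ is independent of $k$ and $p$. We have $f_k\le\bar\varepsilon^kf_0$ and $\bar\varepsilon\sec\phi<1$. A sufficiently small $\eta$ therefore gives

$$\max_{p/2\le k\le p}f_k\mathcal V_1(R_k)\to0\qquad(p\to\infty,\ p\in\mathcal P).\tag{14}$$

*Step 2: an upper bound.* Let $U\ge1$ be an integer and take $\eta=\exp(-4U)$. In both cases of (12),

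$$\lambda_k\le Cr_k^{-1}\exp(-\min\{U,\xi_k\}).$$

Since $\mathcal V_\eta\ge1$, multiplying the inequalities (12) and using (13) gives

$$\sum_{k<p}\min\{U,\xi_k\}\le(A+C)p+C_U,\qquad p\in\mathcal P,\tag{15}$$

where $C$ is independent of $U$.

*Step 3: large values of $\xi_k$ recur.* Fix an integer $j\ge j_0$, where $j_0$ is a large constant. Put $L=\exp(2j)$ and $N=\lceil2C_0j\rceil$, with $C_0$ from Lemma 2.5 and $q$ from Lemma 3.1. We claim that, for large $p\in\mathcal P$, any $N+n$ consecutive indices in $[p/2,p)$ include one with $\xi_k\ge j$.

If not, then for arbitrarily large $p\in\mathcal P$ there is such a window, starting at some $i$, on which $r_k$ and $|\ell_k|$ exceed $\exp(-j)$. Put

$$M=\|g_i\|/\|s_i\|,\qquad\gamma_k=g_k/(M\|s_k\|),\qquad\delta_k=\Delta_k\|s_k\|/\|s_{k+1}\| .$$

Then $\|\gamma_i\|=1$, and $M\ge1$ because $s_i$ is a coefficient of $g_i$. By Lemma 3.1, $c\le\delta_k\le C\exp(j)$ on the window, so $1/L\le\delta_k\le L$ if $j_0$ is large. The same lemma gives $|\tau_{k-1}\tau_k|\le q$ there when $p$ is large. By Lemma 3.3,

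$$\gamma_{k+1}=\big((\ell_k+o(1))P_k+t\delta_kQ_k\big)\gamma_k+O\big(f_k\mathcal V_1(R_k)/r_k\big).$$

The last term tends to zero by (14). The window has fixed length, so the $e_k$, $\delta_k$ and $\gamma_k$ on it are bounded. A subsequential limit solves (9) with an initial polynomial of norm one. This contradicts Lemma 2.5 and proves the claim.

*Step 4: conclusion.* By Step 3, at least $cp/j$ indices $k<p$ have $\xi_k\ge j$ when $p\in\mathcal P$ is large, with $c$ independent of $j$. Hence

$$\liminf_{p\in\mathcal P}\frac1p\sum_{k<p}\min\{U,\xi_k\}\ge c\sum_{j=j_0}^U\frac1j .$$

For large $U$ this contradicts (15). $\square$

In the plane the conclusion is stronger.

**Proposition 4.2.** *If $n=2$, the convergence in Theorem 4.1 is Q-superlinear.*

*Proof.* Now $Q_{k-1}$ has rank one, so $R_k=\nu_kQ_{k-1}$ for a scalar $\nu_k$. Also $\operatorname{tr}(Q_kQ_{k-1})=\operatorname{tr}(P_kP_{k-1})=\tau_{k-1}+O(f_{k-1})$. Taking traces in (11) gives

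$$|\nu_{k+1}|\le(|\tau_{k-1}|+Cf_{k-1})|\nu_k|+Cf_k.$$

Since $|\tau_k|\le1$ and $\sum f_k<\infty$, the sequence $|\nu_k|$ converges. If its limit is zero, then $r_k\le C(|\nu_k|+f_k)\to0$. Otherwise $|\tau_k|\to1$, and Lemma 3.1 gives $r_k<f_k/c_1$ for large $k$. $\square$

## 5. Counterexamples

In this section $n\ge3$, $x^*=0$, and $K\ne0$ is any skew-symmetric matrix. Call $F$ a *$\delta$-perturbation of $J$* if

$$F(0)=0,\qquad F'(0)=J,\qquad\sup_x\|F'(x)-J\|\le\delta,$$

and $F(x)=Jx$ outside a ball. For $\delta<1$, such a map is strongly monotone and has a unique root. If it is $C^2$, its Jacobian is globally Lipschitz.

**Lemma 5.1.** *Let $0<q<1$ and let $p\ge2$ be an integer. Suppose that vectors $z_k\ne0$, $s_k$ and matrices $J_k$ satisfy $\|z_{k+1}\|\le q\|z_k\|$ and*

$$\omega_k:=\frac{\|z_{k+1}-z_k-s_k\|}{\|z_k\|}+\|J_k-J\|\le\vartheta,\qquad\omega_k=o(\|z_k\|^{p-1}).$$

*If $\vartheta$ is small enough in terms of $q$, there are points $x_k\to0$ and a $C\vartheta$-perturbation $F$ of $J$, of class $C^p$, such that*

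$$x_{k+1}=x_k+s_k,\qquad F(x_k)=Jz_k,\qquad F'(x_k)=J_k .$$

*Here $C=C(q,J)$. If the hypothesis holds for every $p$, then $F$ is $C^\infty$.*

*Proof.* Put $x_k=-\sum_{j\ge k}s_j$. Then $\|x_k-z_k\|\le\sum_{j\ge k}\omega_j\|z_j\|$. This sum is at most $\vartheta\|z_k\|/(1-q)$ and is $o(\|z_k\|^p)$. For small $\vartheta$, the closed balls with centers $x_k$ and radii $\varrho_k=(1-q)\|z_k\|/5$ are disjoint and avoid the origin.

Take a smooth function $\chi$ that is supported in the unit ball and equals $1$ near $0$. Define

$$F(x)=Jx+\sum_k\chi\Big(\frac{x-x_k}{\varrho_k}\Big)\big[J(z_k-x_k)+(J_k-J)(x-x_k)\big].$$

The summands have disjoint supports, their first derivatives are at most $C\vartheta$, and their $C^p$ norms tend to zero. The series thus converges in $C^p$, and all assertions follow. $\square$

It remains to construct sequences consistent with Algorithm 3. They will always satisfy $J_ks_k=Js_k$, so Assumption B reads $\|J(z_k+s_k)\|\le\varepsilon\|Jz_k\|$.

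Suppose that $B_k^{-1}J=I-u_kv_k^T$ and $J_{k+1}=J$. Put $d_k=1-v_k^Tu_k$ and $\Delta_k=-s_k^TJz_k/\|s_k\|^2$. The step is

$$s_k=(v_k^Tz_k)u_k-z_k,\tag{16}$$

and (2) is defined exactly when $\Delta_k\ne0$. By Lemma 2.1 and the identity $v_k^Ts_k=-d_kv_k^Tz_k$, the rank one form persists, with

$$u_{k+1}=Q(e_k)u_k,\qquad v_{k+1}=Q(e_k)^Tv_k=v_k+d_k(v_k^Tz_k)\frac{J^Ts_k}{\|s_k\|^2},\qquad d_{k+1}=\Delta_kd_k.\tag{17}$$

Choose a plane $V$ on which $K$ acts as $\kappa$ times a quarter turn. Both $V$ and $V^\perp$ are invariant under $J$. Identify $V$ with $\mathbb C$ so that $J$ acts as multiplication by $1-i\kappa$. Fix a unit vector $v_*\perp V$, and put

$$a=\sin\phi,\qquad\zeta=-\sin\phi+i\cos\phi,\qquad D(b)=|1+b\zeta|=\sqrt{1-2ab+b^2}\ge\cos\phi$$

for real $b$. Every unit vector $e\in V$ satisfies $e^TJ(\zeta e)=0$. Moreover, $(\zeta+b)(1+b\zeta)=\zeta D(b)^2$. So for $e'=(1+b\zeta)e/D(b)$,

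$$Q(e')\zeta e=\frac{\zeta e'}{D(b)},\qquad P(e')\zeta e=\frac{b\,e'}{D(b)}.\tag{18}$$

**Lemma 5.2.** *Let $v_k=v_*$ and $u_k=\Lambda\zeta e$, where $e\in V$ is a unit vector and $\Lambda>0$. Let $z_k$ be a nonzero real multiple of $e'=(1+a\zeta)e/\cos\phi$. Then*

$$s_k=-z_k,\qquad v_{k+1}=v_*,\qquad u_{k+1}=\Lambda\sec\phi\;\zeta e'.$$

*Proof.* We have $v_k^Tz_k=0$ and $D(a)=\cos\phi$. Apply (16)–(18). $\square$

We call this a *growth step*. Whenever $s_k=-z_k$, Lemma 5.1 allows $z_{k+1}$ to have any direction, provided that it is short enough. Growth steps can therefore be repeated as often as we wish.

**Theorem 5.3.** *Let $n\ge3$, $K\ne0$, $\delta\in(0,1/2)$ and $\varepsilon,\rho\in(0,1)$.*

*(i) Some $C^\infty$ $\delta$-perturbation of $J$ has a run that satisfies Assumption B, with $r_k\le\varepsilon$ for all $k$ and $r_k=\varepsilon$ infinitely often. Both $\|B_k\|$ and $\|B_k^{-1}\|$ are unbounded. Moreover, $B_k=F'(x_k)$ for $k=0$ and for infinitely many other $k$, so such runs start arbitrarily near the root.*

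*(ii) For some $C^\infty$ $\delta$-perturbation of $J$, every neighborhood of the root contains a nonempty open set of points $x_0$ with the following property. Starting from $B_0=F'(x_0)$, the method makes finitely many steps with $r_k<\rho$ and then produces a direction $s_k$ with*

$$\|F(x_k+\alpha s_k)\|>\|F(x_k)\|\qquad\text{for all }\alpha>0 .$$

*Proof.* We build the sequences in cycles and take $J_k=J$ unless stated otherwise. Whenever $s_k=-z_k$, we choose $0<\|z_{k+1}\|\le\vartheta\|z_k\|^{k+2}$, where $\|z_0\|<1$ and $\vartheta$ is small.

A cycle starts with $B_k=J$ and $z_k\in V$, so that $s_k=-z_k$. Set $J_{k+1}=J(I+uv_*^T)$, where $u$ is a multiple of $s_k$ with $0<\|u\|\le\vartheta\|z_{k+1}\|^{k+1}$. Substitution in (2) gives $B_{k+1}=J_{k+1}$, and hence $B_{k+1}^{-1}J=I-uv_*^T$. Now take growth steps until $u=\Lambda\zeta e$ with $\Lambda$ large, and let $k$ denote the index reached. We let $\Lambda\to\infty$ over successive cycles.

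(i) Up to a common small factor, take

$$s_k=e\cos\psi+v_*\sin\psi,\qquad z_k=-s_k-u\sin\psi .$$

Then (16) holds, $s_k^TJu=0$ and $\Delta_k=1$. The ratio $\|J(z_k+s_k)\|/\|Jz_k\|$ is zero at $\psi=0$. At $\psi=\pi/2$ it tends to $1$ as $\Lambda\to\infty$. Choose $\psi$ so that it equals $\varepsilon$, and put $z_{k+1}=z_k+s_k$. Thus $r_k=\varepsilon$. Since $z_{k+1}\in V$ and $J$ attains its norm on $V$, we also have $\|z_{k+1}\|\le\varepsilon\|z_k\|$.

By (17), $u_{k+1}=u$ and $v_{k+1}^Tu=0$. As $z_{k+1}$ is parallel to $u$, it follows that $s_{k+1}=-z_{k+1}$ and $u_{k+2}=0$. So $B_{k+2}=J$, and a new cycle can begin.

Lemma 5.1 applies for every $p$. The matrices $J(I+uv_*^T)$ reached in successive cycles are unbounded, and so are their inverses.

(ii) Up to a small factor, take instead

$$s_k=\zeta e-2v_*/\Lambda,\qquad z_k=\zeta e+2v_*/\Lambda .$$

Again (16) holds. End the cycle here and start an independent one with $B_{k+1}=J$. When applying Lemma 5.1, replace this last $s_k$ by $-z_k$. One function $F$ then realizes all these finite trajectories, and their starting points tend to the root.

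For large $\Lambda$, the actual direction satisfies $\|Js_k-F_k\|+\delta\|s_k\|<f_k$. Hence, for $\alpha>0$,

$$\|F(x_k+\alpha s_k)-(1+\alpha)F_k\|\le\alpha\big(\|Js_k-F_k\|+\delta\|s_k\|\big)<\alpha f_k .$$

This gives $\|F(x_k+\alpha s_k)\|>f_k$. The earlier ratios in the cycle are $O(\vartheta)$, and so are below $\rho$. Only finitely many strict inequalities were used, and they persist when $x_0$ varies slightly and $B_0=F'(x_0)$. $\square$

We now show that the constant in Theorem 4.1 cannot be increased.

**Theorem 5.4.** *Let $n\ge3$, $K\ne0$, $\delta\in(0,1)$ and $\cos\phi<\varepsilon'<\varepsilon<1$. Some $C^2$ $\delta$-perturbation of $J$ has a run with $B_0=F'(x_0)$ that satisfies Assumption B and, for some $c>0$,*

$$r_k\le\varepsilon,\qquad f_k\ge c\,(\varepsilon')^k\qquad\text{for all }k .$$

*Proof. Step 1: a planar model.* For a unit vector $e\in V$ and nonzero real numbers $b',b$, consider

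$$z=(\zeta+b')e,\qquad s=-b'(1+b\zeta)e,\qquad z+s=(1-bb')\zeta e .$$

Using (18), we find

$$r(b',b):=\frac{\|z+s\|}{\|z\|}=\frac{|1-bb'|}{D(b')},\qquad\Delta(b',b):=-\frac{s^TJz}{\|s\|^2}=\frac{b+b'-2abb'}{b'D(b)^2}.$$

As $\beta$ goes from $0$ to $a$, the number $r(\beta,\beta)$ goes from $1$ to $\cos\phi$. Choose $\beta\in(0,a)$ with $2a\beta\ne1$ and $\varepsilon'<r(\beta,\beta)<\varepsilon$. Because $\beta<a$,

$$\frac{r(\beta,\beta)}{D(\beta)}=\frac{1-\beta^2}{1-2a\beta+\beta^2}>1.\tag{19}$$

We can thus fix $\underline r\in(\varepsilon',r(\beta,\beta))$ and $\Gamma\in(1,1/D(\beta))$ with $\Gamma\underline r>1$.

Most steps will use the parameter $\beta$, for which $\Delta(\beta,\beta)\neq0$. To keep $d_k$ bounded, we also need an occasional step with $\Delta$ near zero. Put $b^-=\beta/(2a\beta-1)$. Direct calculation and (19) give

$$\Delta(b^-,\beta)=0,\qquad\partial_b\Delta(b^-,\beta)\ne0,\qquad r(b^-,\beta)=D(\beta)\in(0,\varepsilon).\tag{20}$$

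There is a chain of nonzero numbers $\beta=b_0,b_1,\dots,b_l=b^-$, with $l\ge2$, such that

$$0<r(b_{j-1},b_j)<\varepsilon,\qquad\Delta(b_{j-1},b_j)\ne0\qquad(1\le j\le l).\tag{21}$$

Indeed, any pair with product in $(a^2,1)$ has $0<r<\cos\phi$. Two such links multiply the parameter by any chosen number in $(a^2,a^{-2})$. So any two numbers of the same sign can be joined. The sign can be changed by the link $(M,-1/M)$, whose ratio $2/D(M)$ is small for large $M$. Finally, $\Delta(b',b)=0$ means $1/b+1/b'=2a$, and a small change of $b_1,\dots,b_{l-1}$ excludes this on every link.

*Step 2: an exact step near the model.* A *state* consists of vectors $u,e,y\in V+\mathbb Rv_*$ and $v\in\mathbb R^n$ such that

$$\|e\|=1,\qquad v^Te=0,\qquad e^TJu=0,\qquad y=\lambda(\hat u+b'e),$$

where $\hat u=u/\|u\|$ and $\lambda\ne0$. At index $k$ we take $(u,v)=(u_k,v_k)$, and $y$ is a target value for $z_k$. For a small $\vartheta>0$, call the state *regular* if

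$$\|v-v_*\|\le\vartheta,\qquad\|u\|\ge1/\vartheta,\qquad0<|d|\le1,\quad\text{where } d=1-v^Tu.\tag{22}$$

Then $|v_*^Te|\le\vartheta$ and $|v_*^T\hat u|\le3\vartheta$. Since $e^TJu=0$, we may fix the sign of $e$ so that $e=e^\circ+O(\vartheta)$ and $\hat u=\zeta e^\circ+O(\vartheta)$ for a unit vector $e^\circ\in V$.

Given a parameter $b$, define

$$h=\frac{\lambda(bb'-d)}{\|u\|\,v^Tv_*},\qquad z_k=y-hv_*,\qquad s_k=-\lambda b'(e+b\hat u)+hv_* .$$

Then $(v^Tz_k)u=\lambda(1-bb')\hat u=z_k+s_k$, so (16) holds exactly. The next state consists of $u_{k+1}$, $v_{k+1}$, $e_+=\pm e_k$ and $y_+=z_k+s_k$. Here $y_+$ is parallel to $u$, and so it lies in the span of $u_{k+1}$ and $e_k$.

Let $(b',b)$ lie in a small fixed neighborhood of one of the finitely many pairs of Step 1. By (17) and (18), uniformly over regular states,

$$\begin{gathered}b'_+=b+O(\vartheta),\qquad\frac{\|u_{k+1}\|}{\|u_k\|}=\frac1{D(b)}+O(\vartheta),\qquad\Delta_k=\Delta(b',b)+O(\vartheta),\\ \frac{\|y_+\|}{\|z_k\|}=r(b',b)+O(\vartheta),\qquad\frac{\|Jy_+\|}{\|Jz_k\|}=r(b',b)+O(\vartheta).\end{gathered}\tag{23}$$

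The last estimate uses that $J$ is a multiple of a rotation on $V$. Since $h$ and $v^Tz_k$ are $O(|\lambda|/\|u_k\|)$, we also have

$$\|v_{k+1}-v_k\|+\frac{\|z_k-y\|}{\|z_k\|}\le\frac C{\|u_k\|}.\tag{24}$$

The first estimate in (23) compares $b'_+$ with the freely chosen $b$, so errors in this parameter do not accumulate.

*Step 3: the infinite sequence.* Start with $v_0=v_*$, a vector $u_0\in V$ with $0<\|u_0\|\le\vartheta$, and $B_0=J_0=J(I+u_0v_*^T)$. Set $J_k=J$ for $k\ge1$. Take growth steps with $\|z_{k+1}\|\le\vartheta\|z_k\|$ until $u_{k_0}=\Lambda\zeta e$ with $\Lambda$ large. Put $y=\lambda(\zeta+b^-)e$, with $\lambda$ so small that $\|z_{k_0}\|\le\vartheta\|z_{k_0-1}\|$. This state is regular and has $d=1$.

Continue in blocks $j=1,2,\dots$. Block $j$ uses the parameters

$$\tilde\beta_j,\ \underbrace{\beta,\dots,\beta}_{j},\ b_1,\dots,b_l .$$

Let $C_1\ge1$ bound $|\Delta_k|$ in (23). At the start of a block, $b'=b^-+O(\vartheta)$, and the exact number $\Delta_k$ is a continuous function of $b$. By (20) and (23), it changes sign within distance $O(\vartheta)$ of $\beta$. We can therefore choose $\tilde\beta_j=\beta+O(\vartheta)$ with

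$$0<|\Delta_k|\le C_1^{-(j+l)} .$$

At the other steps of the block, $\Delta_k\ne0$ if $\vartheta$ is small. By (17), the inequalities $0<|d_k|\le1$ are preserved throughout the block.

We check the rest of (22) by induction. Among the first $i$ steps from $k_0$ on, all but $O(\sqrt i)$ have $(b',b)=(\beta,\beta)+O(\vartheta)$. For small $\vartheta$, and as long as the preceding states are regular, (23) gives

$$\|u_{k_0+i}\|\ge c\Lambda\Gamma^i,$$

with $c$ independent of $\Lambda$. Then (24) gives $\|v_{k_0+i}-v_*\|\le C/\Lambda$. If $\Lambda$ is large enough in terms of $\vartheta$, the next state is regular too. Thus the construction continues forever.

*Step 4: the function $F$.* By (23) and (24), for $k\ge k_0$ each of

$$\frac{\|z_{k+1}\|}{\|z_k\|},\qquad\frac{\|Jz_{k+1}\|}{\|Jz_k\|},\qquad\frac{\|J(z_k+s_k)\|}{\|Jz_k\|}$$

is within $O(\vartheta)$ of a model ratio. There are finitely many model ratios, and all lie in $(0,\varepsilon)$. For $k<k_0$ the three quantities are $O(\vartheta)$. So all three are at most $\varepsilon$ for every $k$ when $\vartheta$ is small.

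Counting the steps as before gives $\|z_k\|\ge c'\underline r^{\,k}$ for some $c'>0$. The numbers $\omega_k$ of Lemma 5.1 are all $O(\vartheta)$. For large $k$, (24) and $\Gamma\underline r>1$ give

$$\omega_k=O(\Gamma^{-k})=o(\|z_k\|).$$

Lemma 5.1 with $p=2$ now supplies $F$, and $f_k=\|Jz_k\|\ge\|z_k\|\ge c'(\varepsilon')^k$. $\square$

*Remark b.* By Remark a, the line search of [4] does not alter the runs in Theorems 5.3(i) and 5.4 when $\rho\ge\varepsilon$. In Theorem 5.3(ii), that line search never terminates. The examples start from the exact Jacobian, which is nonsymmetric here, in place of the symmetric initial matrix used in [4].

## 6. Final remarks

For $n\ge3$, symmetry of $F'(x^*)$ cannot be weakened in the Q-superlinear convergence result of [4], since every nonzero skew part admits a smooth counterexample. For Lipschitz Jacobians with $\phi<\pi/4$, R-superlinear convergence survives under (3) when $\varepsilon<\cos\phi$, and for $n\ge3$ no larger constant is possible.

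We have not decided the boundary case $\varepsilon=\cos\phi$. For $\phi\ge\pi/4$, and for Jacobians that are only Hölder continuous, the counterexamples still apply, but we have not proved a matching positive result. Our examples describe the worst case and do not show how often such behavior occurs on a given problem.
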